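\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Mid}{\operatorname{mid}}
\newcommand{\Tp}{T_{\mathrm{path}}}
\newcommand{\Tw}{T_{\mathrm{wedge}}}
\newcommand{\Tfr}{T_{\mathrm{free}}}
\newcommand{\Tfx}{T_{\mathrm{fix}}}

\title{Exact Minimax Contamination Bias for Latent Correlation\\
and Near-Minimax Polychoric Estimation from Fine Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust estimators of the polychoric correlation rank differently under
concordant and discordant contamination. We ask how small the bias can be when
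the pattern of contamination is unknown. For ungrouped responses from a unimodal
elliptical latent law, we find the exact answer among all estimators. If the
margins are unknown and a fraction $\varepsilon<1/2$ of the responses is
replaced, the minimax bias for $(2/\pi)\arcsin\rho$ is $2\varepsilon$. One rank
statistic, computed by dynamic programming, attains it at every $\varepsilon$.
If the responses are themselves elliptical, with unknown locations, scales and
radial law, the minimax bias for Fisher's $z$ under mixture contamination is
$\log\tan\{\pi/(4-4\varepsilon)\}$. Again, one tuning-free estimator attains it at
every $\varepsilon<1/2$. The least favorable contaminations are one concordant
and one discordant distribution. For Gaussian polychoric tables with $|\rho|$
bounded away from one, we construct Fisher-consistent estimators that meet these
bounds up to a factor tending to one as the categories are refined. With unknown
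thresholds the factor is $1+O(h)$, where $h$ bounds the marginal category
probabilities, however sparse the cells are. With fixed thresholds we assume a
compact parameter set. In that setting the likelihood, Hellinger and negative
exponential estimators have bias at least of order
$\varepsilon\log(1/\varepsilon)$ in the limit of fine tables. Our bounds extend to
Horvitz--Thompson estimates under Poisson sampling, with root-$n$ sampling error.
\end{abstract}

\noindent\textit{Keywords}: minimax bias, polychoric correlation, elliptical
copula, contamination, minimum divergence, survey weights.

\section{Introduction}\label{sec:intro}

Survey items usually record a continuous attribute only through ordered
categories. The polychoric correlation recovers the association between two such
attributes from their contingency table \citep{Olsson1979}. Its maximum
likelihood (ML) estimate can be moved far by a small share of careless or
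stylized responses, and the resulting bias does not shrink with the sample size.

\citet{Welz2026} addressed this problem with an estimator that clips large
Pearson residuals. \citet{Wei2026} developed minimum Hellinger distance (HD) and
negative exponential disparity (NED) estimators for complex surveys. They
distinguished \emph{concordant} contamination, which lies along the diagonal of
the table, from \emph{discordant} contamination, which lies against it. No method
won under both patterns in their simulations, so their advice depends on which
pattern the analyst expects. This leaves a basic question open. What is the
smallest bias that can be guaranteed against every pattern, and which estimator
guarantees it?

For a location parameter, \citet{Huber1964} showed that the answer is the median,
at every contamination level. The exact results that we know for correlation
restrict the problem. The quadrant correlation is optimal at $\rho=0$ among
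transformed product moments with known centers; see
\citet[Section~8.3]{Huber1981} and the bias formulas of \citet{Raymaekers2021}.
\citet{Shevlyakov2012} obtain minimax bias within a class of distributions with
independent components. \citet{Adrover1998} shows that Tyler's estimator is
minimax among $M$-estimators of scatter when the location is known. General
methods lose a constant factor or determine only the rate. These include minimum
variation distance \citep{Donoho1988,He1993}, projection estimators
\citep{Maronna1992}, and scatter depth \citep{Chen2018}, which breaks down at
contamination level $1/3$ \citep{Adrover2025}.

This paper makes three contributions. First, for ungrouped responses from a
unimodal elliptical latent law, we find the exact minimax bias among all
estimators (Corollary~\ref{cor:minimax}). It is the same whether the margins and
the radial law are known or unknown. Two new estimators attain it without
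knowledge of the contamination level. One handles arbitrary margins under
replacement contamination, on Kendall's scale. The other handles unknown
locations and scales under all three of our contamination models, on Fisher's
scale. Both rest on one observation. As a function of the split point, the
quadrant correlation is a saddle, and the height of this saddle can be read off
without estimating its position.

Second, we carry these results to Gaussian polychoric tables under both usual
parametrizations (Theorems~\ref{thm:free} and~\ref{thm:fixed}). We require
$|\rho|$ to be bounded away from one and, when thresholds are fixed, a compact
parameter set. Grouping costs a factor that tends to one as the table is refined.
For coarse tables a factor above one is unavoidable. Theorem~\ref{thm:survey}
adds the sampling error under unequal-probability Poisson designs.

Third, we show that smooth disparities do not come within any constant factor of
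the optimum uniformly over tables (Theorem~\ref{thm:disparity}). With fixed and
increasingly fine thresholds, the same concordant contamination gives ML, HD, NED
and the clipped estimator a bias at least of order
$\varepsilon\log(1/\varepsilon)$.

\section{Methodology}\label{sec:method}

We first set out the model and the estimators. We then treat ungrouped responses,
tables and survey designs in turn.

\subsection{The latent correlation model}

\begin{assumption}[Latent law]\label{as:latent}
The vector $W=(W_1,W_2)$ has a density that is a nonincreasing function of
$w_1^2-2\rho w_1w_2+w_2^2$, where $|\rho|<1$. The function is otherwise unknown.
\end{assumption}

This covers the Gaussian law, all $t$ laws and all normal scale mixtures. The
clean response is $Y=(f_1(W_1),f_2(W_2))$, with law $P$. We consider three
observation schemes.
\begin{itemize}
\item[(M)] The $f_l$ are unknown increasing bijections of $\R$.
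\item[(A)] The $f_l$ are unknown increasing affine maps.
\item[(T)] The $f_l$ are threshold maps onto $\{1,\dots,K\}$. Every marginal
category probability lies in $(0,h]$.
\end{itemize}
Scheme (T) with Gaussian $W$ is the polychoric model. Scheme (M) is the ungrouped
form of the parametrization with free thresholds \citep{Olsson1979}. Scheme (A) is
the ungrouped form of the parametrization with fixed thresholds \citep{Wei2026}.

We measure error on Kendall's scale $\tau$ or on Fisher's scale $z$, where
\[
\tau=\frac2\pi\arcsin\rho,\qquad z=\operatorname{artanh}\rho=\ell(\tau),\qquad
\ell(t)=\log\tan\frac{\pi(1+t)}4 .
\]
Set $\ell(t)=\infty$ for $t\ge1$. For a signed measure $\mu$, let $\|\mu\|$ be the
total mass of $|\mu|$. For tables this is the $\ell_1$ norm.

\begin{assumption}[Contamination]\label{as:contam}
The observed law $G$ is related to $P$ in one of the following ways, where $H$ is
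an arbitrary distribution.
\begin{center}\upshape
\begin{tabular}{llcc}
\toprule
Model & Relation & $\lambda_\varepsilon$ & $D_\varepsilon$\\
\midrule
Mixture & $G=(1-\varepsilon)P+\varepsilon H$ & $1/(1-\varepsilon)$ &
$\varepsilon/(1-\varepsilon)$\\
Replacement & $\|G-P\|\le2\varepsilon$ & $1$ & $2\varepsilon$\\
Nonresponse & $P=(1-\varepsilon)G+\varepsilon H$ & $1-\varepsilon$ &
$\varepsilon$\\
\bottomrule
\end{tabular}
\end{center}
\end{assumption}

The mixture model is that of \citet{Wei2026}. Replacement also lets the altered
units be chosen according to their true responses. In each model
$\|P-\lambda_\varepsilon G\|\le D_\varepsilon$. Hence the divergence
\[
D(P,G)=\min_{\lambda\ge0}\|P-\lambda G\|
\]
is at most $D_\varepsilon$. Comparing total masses shows that a minimizing
$\lambda$ has $|1-\lambda|\le D(P,G)\le1$. Therefore
\begin{equation}\label{eq:lambda}
\lambda\le2\qquad\text{and}\qquad\|P-G\|\le2D(P,G).
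\end{equation}

An \emph{estimator} is any functional of $G$. Its \emph{maximum bias} is its
largest absolute error over all $P$ in the model and all $G$ allowed by
Assumption~\ref{as:contam}. The \emph{minimax bias} is the infimum of this
quantity over all estimators, including those that use $\varepsilon$.

\subsection{Two estimators}\label{sec:estimators}

\paragraph{The path correlation.}
Let $s_x(t)=1$ if $t>x$ and $s_x(t)=-1$ otherwise. The quadrant correlation at the
split point $(x,y)\in[-\infty,\infty]^2$ is
\[
Q_G(x,y)=\int s_x(t_1)\,s_y(t_2)\,dG(t_1,t_2).
\]
A \emph{rising path} is a continuous path from $(-\infty,-\infty)$ to
$(\infty,\infty)$ with both coordinates nondecreasing. Define
\[
\Tp(G)=\sup_{\text{rising paths }\gamma}\ \inf_{(x,y)\in\gamma}Q_G(x,y).
\]
For a table, $Q_G$ takes the values $Q_{ij}=Q_G(i,j)$, $0\le i,j\le K$. Rising
paths correspond to lattice paths with steps $(1,0)$, $(0,1)$ and $(1,1)$. Thus
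$\Tp(G)=B_{KK}$, where $B_{00}=1$ and
\[
B_{ij}=\min\bigl\{Q_{ij},\ \max(B_{i-1,j},B_{i,j-1},B_{i-1,j-1})\bigr\},
\]
with negative indices omitted. This is the recursion that \citet{Eiter1994} use
for the discrete Fr\'echet distance. It takes $O(K^2)$ operations, or $O(n^2)$
for a weighted sample of $n$ ungrouped points.

\paragraph{The midpoint rule.}
Suppose that values $t_j\in\R$ and radii $r_j\in[0,\infty]$ satisfy
\begin{equation}\label{eq:pair}
|t_j-t_k|\le r_j+r_k\qquad\text{for all }j,k.
\end{equation}
Then $\sup_j(t_j-r_j)\le\inf_j(t_j+r_j)$. Let $\Mid_j(t_j;r_j)$ be the average of
these two numbers, or zero if all radii are infinite. It satisfies
\begin{equation}\label{eq:mid}
|\Mid_j(t_j;r_j)-t_k|\le r_k\qquad\text{for every }k.
\end{equation}
This is the extension device of \citet{McShane1934}.

\paragraph{The wedge correlation.}
Take a center $m\in\R^2$ and a positive definite matrix $S$. An
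\emph{$s$-wedge} of $(m,S)$ is a set
\[
\bigl\{x:\ |v^\top(x-m)|<e^{s}\,|u^\top(x-m)-c|\bigr\},
\qquad u^\top Su=v^\top Sv=1,\quad u^\top Sv=0,\quad c\in\R .
\]
It is a double cone whose apex may lie anywhere on an axis through $m$. In the
spirit of the projection outlyingness of \citet{Maronna1992}, put
\[
O(m,S;G)=\inf\{s\ge0:\ G(A)>1/2\text{ for every $s$-wedge $A$ of }(m,S)\}.
\]
Let $z(S)$ be Fisher's transform of the correlation of $S$, and define
\[
\Tw(G)=\Mid_{m,S}\bigl(z(S);\,O(m,S;G)\bigr).
\]
Lemma~\ref{lem:pair} below verifies \eqref{eq:pair}.

\subsection{Minimax theory for ungrouped responses}

Under Assumption~\ref{as:latent}, $W_1$ and $W_2$ have the same continuous
symmetric law. Write $q(u,v)$ for the quadrant correlation of $W$ split at its
marginal $u$- and $v$-quantiles. It is $2$-Lipschitz in each argument.

\begin{lemma}[Sliding the apex]\label{lem:slide}
If $(U,V)$ has a density that is a nonincreasing function of $U^2+V^2$, then
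\begin{equation}\label{eq:slide}
\Pr(|U-c|\le k|V|)\le\frac2\pi\arctan k\qquad(c\in\R,\ k>0).
\end{equation}
Consequently, under Assumption~\ref{as:latent},
\begin{equation}\label{eq:saddle}
q(u,u)\ \ge\ \tau\ \ge\ q(u,1-u)\qquad(0\le u\le1).
\end{equation}
\end{lemma}

\begin{proof}
Given $V$, the density of $U$ is symmetric and unimodal. An interval of given
length therefore has the greatest probability when it is centered at zero. At
$c=0$, equality holds in \eqref{eq:slide} because the polar angle is uniform.

Now take
\begin{equation}\label{eq:UV}
U=\frac{W_1+W_2}{\sqrt{2(1+\rho)}},\qquad V=\frac{W_1-W_2}{\sqrt{2(1-\rho)}},
\end{equation}
and $k=\sqrt{(1-\rho)/(1+\rho)}$, so that $(2/\pi)\arctan k=(1-\tau)/2$. The event
$(W_1-a)(W_2-a)\le0$ has the form $|U-c|\le k|V|$, so its probability is at most
$(1-\tau)/2$. This gives the first inequality in \eqref{eq:saddle}. The event
$(W_1-a)(W_2+a)\ge0$ has the form $|V-c|\le|U|/k$, so its probability is at most
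$(1+\tau)/2$. This gives the second.
\end{proof}

\begin{theorem}[Unknown margins]\label{thm:path}
Under Assumption~\ref{as:latent} and scheme \textup{(M)}, every distribution $G$
and every $\lambda\ge0$ satisfy
\[
|\lambda\Tp(G)-\tau|\le\|\lambda G-P\|.
\]
Under scheme \textup{(T)} the same bound holds with $2h$ added to the right side.
\end{theorem}

\begin{proof}
At every split point $|\lambda Q_G-Q_P|\le\|\lambda G-P\|$. Taking infima and
suprema gives
\begin{equation}\label{eq:lip}
|\lambda\Tp(G)-\Tp(P)|\le\|\lambda G-P\|.
\end{equation}
It remains to evaluate $\Tp(P)$.

Under (M), $Q_P(x,y)=q(F_1(x),F_2(y))$, where $F_1,F_2$ are the continuous marginal
distribution functions. On the rising path $a\mapsto(f_1(a),f_2(a))$ we have
$F_1=F_2$, so $\Tp(P)\ge\tau$ by \eqref{eq:saddle}. Along any rising path,
$F_1(x)+F_2(y)$ runs continuously from $0$ to $2$. Where it equals $1$,
\eqref{eq:saddle} gives $Q_P\le\tau$. Hence $\Tp(P)=\tau$.

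Under (T), $Q_{ij}=q(u_i,v_j)$, where $u_i,v_j$ are the cumulative marginal
probabilities. As $u$ runs from $0$ to $1$, round it to the nearest $u_i$ and the
nearest $v_j$. This traces a lattice path, and each rounding error is at most
$h/2$. On this path $Q_{ij}\ge\tau-2h$. Along any lattice path, $u_i+v_j$ rises
from $0$ to $2$ in steps of at most $2h$. At some point, therefore,
$|u_i+v_j-1|\le h$, and there $Q_{ij}\le\tau+2h$. Hence $|\Tp(P)-\tau|\le2h$.
\end{proof}

\begin{lemma}[Two candidate fits]\label{lem:pair}
For every distribution $G$ on $\R^2$ and all $(m,S)$ and $(m',S')$,
\[
|z(S)-z(S')|\le O(m,S;G)+O(m',S';G).
\]
\end{lemma}

\begin{proof}
Let $a\le b$ be the eigenvalues of $S^{-1}S'$, and put $\delta=\frac12\log(b/a)$.
After scaling to determinant one, $S$ has off-diagonal entry $\sinh z$ and
diagonal entries $e^{\pm\alpha}\cosh z$ for some $\alpha$. The same holds for $S'$
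with $z'$ and $\alpha'$. Computing the trace of $S^{-1}S'$ for the scaled matrices
gives
\[
\cosh\delta=\cosh(\alpha-\alpha')\cosh z\cosh z'-\sinh z\sinh z'\ge\cosh(z-z').
\]
It thus suffices to show $\delta\le O+O'$, where $O$ and $O'$ are the two
outlyingness values.

Suppose not, and choose $s>O$ and $s'>O'$ with $s+s'=\delta$. Choose
$S$-orthonormal vectors $u,v$ with $S'u=aSu$ and $S'v=bSv$. Then $v/\sqrt b$ and
$u/\sqrt a$ are $S'$-orthonormal. The set
\[
A=\{x:\ |v^\top(x-m)|<e^s\,|u^\top(x-m')|\}
\]
is an $s$-wedge of $(m,S)$. The set
\[
A'=\Bigl\{x:\ \frac{|u^\top(x-m')|}{\sqrt a}<e^{s'}\frac{|v^\top(x-m)|}{\sqrt b}\Bigr\}
=\{x:\ e^{s}|u^\top(x-m')|<|v^\top(x-m)|\}
\]
is an $s'$-wedge of $(m',S')$. Wedges grow with $s$, so both sets have $G$-mass
above $1/2$. They are disjoint, which is a contradiction.
\end{proof}

\begin{theorem}[Unknown locations and scales]\label{thm:wedge}
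Under Assumption~\ref{as:latent} and scheme \textup{(A)}, every distribution $G$
satisfies
\[
|\Tw(G)-z|\le\ell\{D(P,G)\}.
\]
\end{theorem}

\begin{proof}
Assume $D=D(P,G)<1$, and let $\lambda$ attain the minimum. Let $m$ and $S$ be the
center and a scatter matrix of $P$. Take $s>\ell(D)$ and an $s$-wedge $A$ of
$(m,S)$. By \eqref{eq:slide}, $P(A)\ge(2/\pi)\arctan e^s>(1+D)/2$. Integrating
$2\cdot\mathbf 1_A-1$ against $P-\lambda G$ gives
\begin{equation}\label{eq:majority}
\lambda\{2G(A)-1\}\ge2P(A)-1-D>0 .
\end{equation}
Thus $G(A)>1/2$, and so $O(m,S;G)\le\ell(D)$. Lemma~\ref{lem:pair} and
\eqref{eq:mid} complete the proof.
\end{proof}

The matching lower bound uses the two-point argument of \citet{Huber1964} and
\citet{He1993}.

\begin{theorem}[Concordant against discordant contamination]\label{thm:lower}
Fix one of the contamination models, with $0<D_\varepsilon<1$. Let $P_\pm$ be the
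standard bivariate normal laws with $\rho=\pm\sin(\pi D_\varepsilon/2)$. Some $G$
is a contaminated version of both. At this $G$, every estimator errs for one of
the two laws by at least $D_\varepsilon$ on the $\tau$ scale,
$\ell(D_\varepsilon)$ on the $z$ scale, and $\sin(\pi D_\varepsilon/2)$ on the
$\rho$ scale. The same holds after grouping at any thresholds.
\end{theorem}

\begin{proof}
Write $D=D_\varepsilon$. The densities satisfy $p_+>p_-$ exactly on the concordant
quadrants $\{x_1x_2>0\}$, which have probabilities $(1\pm D)/2$. Hence
$\|P_+-P_-\|=2D$. Let $G$ have density
\[
\frac{\max(p_+,p_-)}{1+D},\qquad\frac{p_++p_-}2,\qquad\text{or}\qquad
\frac{\min(p_+,p_-)}{1-D}
\]
in the mixture, replacement or nonresponse model, respectively.
Assumption~\ref{as:contam} then holds for both laws, whose values of $\tau$ are
$\pm D$. Grouping preserves each relation in that assumption.
\end{proof}

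\begin{corollary}[Exact minimax bias]\label{cor:minimax}
Under Assumptions~\ref{as:latent} and~\ref{as:contam}, with $D_\varepsilon<1$ and
scheme \textup{(M)} or \textup{(A)}, the minimax bias is
\[
D_\varepsilon\ \text{ for }\tau,\qquad\sin(\pi D_\varepsilon/2)\ \text{ for }\rho .
\]
The first value is attained by $\lambda_\varepsilon\Tp$. In particular, $\Tp$
itself is minimax under replacement for all $\varepsilon<1/2$. Under scheme
\textup{(A)}, the minimax bias for $z$ is $\ell(D_\varepsilon)$, and $\Tw$ attains
it in all three models and at all such levels. In the mixture model this value is
\[
\log\tan\frac{\pi}{4(1-\varepsilon)}=\frac\pi2\,\varepsilon+O(\varepsilon^2).
\]
\end{corollary}

\begin{proof}
For $\tau$ and $z$, combine Theorems~\ref{thm:path}--\ref{thm:lower}. For $\rho$,
Theorem~\ref{thm:path} places $\tau$ in a subinterval of $[-1,1]$ of length at
most $2D_\varepsilon$. Its image under $\tau\mapsto\sin(\pi\tau/2)$ has length at
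most $2\sin(\pi D_\varepsilon/2)$. Take the midpoint of the image.
\end{proof}

\begin{remark}[The trade-off between geometries]
In the mixture model, the law $G$ of Theorem~\ref{thm:lower} is $P_-$ with purely
concordant contamination. It is also $P_+$ with purely discordant contamination.
For any estimator of $z$, the upward error in the first case and the downward
error in the second sum to $2\ell(D_\varepsilon)$. A gain against one geometry is
paid for in full against the other. Stretching the plane along the diagonal adds
the same arbitrary constant to both values of $z$. Under scheme (A), this
trade-off therefore holds around every correlation.
\end{remark}

\begin{remark}[Why the center is not estimated]
Let $\rho\to1$, and mix in mass $\varepsilon$ far out in one discordant corner.
The two marginal medians move in opposite directions. This puts a further mass
$\varepsilon$ of clean responses into a discordant quadrant. The usual quadrant
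correlation, split at the medians, falls to $1-4\varepsilon$. The path correlation
stays at or above $1-2\varepsilon$.
\end{remark}

\subsection{Polychoric tables}

On a table, $\Tp$ can have a grouping error even when $\varepsilon=0$. For Gaussian
$W$ we now remove this error. We write $p$ for a model table and $g$ for the
observed table.

\paragraph{Free thresholds.}
Fix $\rho_0\in(0,1)$ and $h\in[1/K,1)$. Let $\mathcal P$ be the set of all
$K\times K$ Gaussian polychoric tables with $|\rho|\le\rho_0$ and marginal
probabilities in $(0,h]$. Let $L$ be the smallest constant such that
$|\tau-\tau'|\le L\|p-p'\|$ on $\mathcal P$. Define
\[
\Tfr(g)=\Mid_{p\in\mathcal P}\bigl(\tau(p);\,L\|p-g\|\bigr).
\]

\begin{theorem}[Free thresholds]\label{thm:free}
The constant $L$ is bounded in terms of $h$ and $\rho_0$ alone. For $h\le1/2$,
\[
1\le L\le1+Ch,
\]
where $C$ depends only on $\rho_0$. For all $p\in\mathcal P$ and all $g$, we have
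$|\Tfr(g)-\tau|\le L\|p-g\|$. Thus the maximum bias under replacement is at most
$2L\varepsilon$ for every $\varepsilon$. No estimator has this property with a
smaller constant than $L$.
\end{theorem}

\begin{proof}
The bounds on $L$ are proved in Appendix~\ref{app:free}. The triangle inequality
gives \eqref{eq:pair}, so the error bound follows from \eqref{eq:mid}. Suppose an
estimator has maximum bias at most $2L_1\varepsilon$ for every $\varepsilon$.
Evaluating it at $(p+p')/2$ shows that $|\tau-\tau'|\le L_1\|p-p'\|$. Hence
$L_1\ge L$.
\end{proof}

The bounds on $L$ involve neither $K$ nor the smallest cell probability.

\paragraph{Fixed thresholds.}
Let $\psi=(\theta_1,\theta_2,\log\sigma_1,\log\sigma_2,z)$ collect the latent
Gaussian means, scales and correlation. Let $\psi$ range over a compact box $\Psi$
with nonempty interior, whose last side is $[-\bar z,\bar z]$. Let $L^*$ be the
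smallest constant such that
\[
|z-z'|\le L^*\bigl[\ell\{D(p_\psi,g)\}+\ell\{D(p_{\psi'},g)\}\bigr]
\]
for all $\psi,\psi'\in\Psi$ and all tables $g$. Like $L$, it is determined by the
model and does not involve the contamination. Define
\[
\Tfx(g)=\Mid_{\psi\in\Psi}\bigl(z;\,L^*\ell\{D(p_\psi,g)\}\bigr).
\]

\begin{theorem}[Fixed thresholds]\label{thm:fixed}
There are $c,C>0$, depending only on $\Psi$, with the following property. Suppose
the thresholds of each item include $\pm M$ and divide $[-M,M]$ into intervals of
length at most $\Delta$, where $M\ge1$ and $\Delta M\le1$. If
$\eta=\Delta+e^{-cM^2}\le c$, then
\[
|\Tfx(g)-z|\le(1+C\eta)\,\ell\{D(p_\psi,g)\}
\qquad\text{for all }\psi\in\Psi\text{ and all }g.
\]
Hence $\Tfx$ is within a factor $1+C\eta$ of minimax in all three contamination
models, at every level with $\ell(D_\varepsilon)\le\bar z$.
\end{theorem}

\begin{proof}
Appendix~\ref{app:fixed} shows that $L^*\le1+C\eta$. The error bound follows from
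\eqref{eq:mid}. For the last claim, apply Theorem~\ref{thm:lower} after shifting
and scaling both of its laws into $\Psi$.
\end{proof}

For equally spaced thresholds, with $M$ a large multiple of $\sqrt{\log K}$, the
factor is $1+O(\sqrt{\log K}/K)$.

\begin{remark}[Coarse tables]
Let $a_l$ be the standardized threshold of item $l$ nearest to zero. At $\rho=0$,
differentiation gives $\|\partial p/\partial\rho\|=4\Phi'(a_1)\Phi'(a_2)$. Hence
$L\ge\exp\{(a_1^2+a_2^2)/2\}$ whenever $\mathcal P$ contains this table. For the
margins $(5,15,60,15,5)\%$ used by \citet{Wei2026}, the bound is $2.03$. Such a wide
middle category at least doubles the best attainable constant.
\end{remark}

\subsection{Survey designs}

\begin{assumption}[Poisson sampling]\label{as:design}
The population records $(Y_i,X_i)$, $i=1,\dots,N$, are i.i.d., and $Y_i$ has the
contaminated law $G$. Given the records, units are sampled independently with
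probabilities $1/w_i$, where $w_i=w(X_i)\ge1$ and $\E w_i<\infty$. The function $w$
may depend on $N$.
\end{assumption}

Both the responses and the contamination may depend on $X$. Let $\hat G$, or
$\hat g$ for a table, be the sample distribution with masses proportional to
$w_i$. Define it arbitrarily if the sample is empty. Put
$n_{\mathrm{eff}}=N/\E w_i$.

\begin{theorem}[Sampling error]\label{thm:survey}
Under Assumption~\ref{as:design}, there is a random $R\ge0$ with
$\E R\le Cn_{\mathrm{eff}}^{-1/2}$, for a universal $C$, such that
$|\Tp(\hat G)-\Tp(G)|\le R$. Under the conditions of Theorem~\ref{thm:wedge}, also
\[
|\Tw(\hat G)-z|\le\ell\{D(P,G)+R\}.
\]
For tables, $\E\|\hat g-g\|\le2Kn_{\mathrm{eff}}^{-1/2}$. The error bounds of
Theorems~\ref{thm:free} and~\ref{thm:fixed} hold at $\hat g$ once $\|p-g\|$ and
$D(p_\psi,g)$ are increased by $2\|\hat g-g\|$.
\end{theorem}

\begin{proof}
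Let $\xi_i=w_i\mathbf 1\{i\text{ is sampled}\}$ and
$\tilde G=N^{-1}\sum_i\xi_i\delta_{Y_i}$. Then $\E\tilde G=G$,
$\E\xi_i^2=\E w_i$, and $\|\hat G-\tilde G\|=|1-\tilde G(\R^2)|$.

Let $\mathcal A$ consist of all Boolean combinations of two half-planes. This VC
class contains $\R^2$, all wedges and all pairs of opposite quadrants. For a
VC-subgraph class with envelope $F$, the expected supremum of the centered
empirical means is at most $C\|F\|_2/\sqrt N$, with $C$ depending on the VC index
\citep[Theorems~2.6.7 and~2.14.1]{vdVW1996}. Apply this to
$\{\xi\mathbf 1_A(Y):A\in\mathcal A\}$. It shows that
$R=4\sup_{A\in\mathcal A}|\hat G(A)-G(A)|$ satisfies the stated bound.

Since $|Q_{\hat G}-Q_G|\le R/2$, the claim for $\Tp$ follows. Since $\lambda\le2$,
replacing $G$ by $\hat G$ changes the left side of \eqref{eq:majority} by at most
$R$. This gives the claim for $\Tw$.

For tables, $\E|\tilde g_{ij}-g_{ij}|\le(\E[w\mathbf 1\{Y=(i,j)\}]/N)^{1/2}$. By
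Cauchy--Schwarz these terms sum to at most $Kn_{\mathrm{eff}}^{-1/2}$.
Normalization at most doubles the error. The last claim follows from the triangle
inequality and \eqref{eq:lambda}.
\end{proof}

Theorem~\ref{thm:lower} also applies under every such design. If the responses are
independent of $X$, its two models give the sample the same distribution.

\begin{remark}[Efficiency]
In the setting of Theorem~\ref{thm:fixed}, fix the table and let $\tilde z$ be any
$\sqrt{n_{\mathrm{eff}}}$-consistent estimator, such as weighted ML. Following the
cross-checking idea of \citet{HeWang1996}, project $\tilde z$ onto the interval
$\Tfx(\hat g)\pm n_{\mathrm{eff}}^{-1/4}$. On clean data the result equals
$\tilde z$ with probability tending to one, by Theorem~\ref{thm:survey}. Under any
fixed contamination it inherits the asymptotic bias bound of $\Tfx$.
\end{remark}

\section{Comparison with minimum disparity estimators}

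A disparity has the form $\sum p_{ij}\,\varphi(g_{ij}/p_{ij}-1)$. Its residual
adjustment function is $A(\delta)=(1+\delta)\varphi'(\delta)-\varphi(\delta)$
\citep{Lindsay1994}.

\begin{assumption}[Smooth disparity]\label{as:disp}
The function $\varphi$ is convex and continuously differentiable on $(-1,\infty)$.
For some $k\ge1$ and all $\delta>-1$,
\[
k^{-1}(\sqrt{1+\delta}-1)^2\le\varphi(\delta)\le k\delta^2,\qquad
|A(\delta)-\delta|\le k\delta^2 .
\]
\end{assumption}

With the usual normalization, this holds for ML, HD, NED and the clipped disparity
of \citet{Welz2026} with any cutoff $c>0$. Their functions $A$ are, respectively,
\[
\delta,\qquad2(\sqrt{1+\delta}-1),\qquad2-(2+\delta)e^{-\delta},\qquad
\min(\delta,c).
\]

\begin{theorem}[Logarithmic loss]\label{thm:disparity}
Let Assumption~\ref{as:disp} hold, and let the true parameter $\psi_0$ be interior
to $\Psi$. Take nested sets of fixed thresholds that become dense in $\R$ for both
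items. For each small $\varepsilon$ there is a mixture contamination of the latent
law, placed in the two tails along the diagonal, such that any minimum disparity
estimators $\hat z_K$ from the resulting tables satisfy
\[
\liminf_{K\to\infty}(\hat z_K-z_0)\ge\{1-o(1)\}\,\varepsilon\log(1/\varepsilon)
\qquad(\varepsilon\to0).
\]
\end{theorem}

The proof is in Appendix~\ref{app:disp}. The contamination is spread so thinly
that every Pearson residual at $\psi_0$ is small, so the disparity treats it
almost as ML does. By contrast, Theorem~\ref{thm:fixed} bounds the limiting
maximum bias of $\Tfx$ on the same tables by $(\pi/2)\varepsilon+O(\varepsilon^2)$.

\section{Conclusion}

For ungrouped responses from a unimodal elliptical latent law, the price of not
knowing the contamination pattern has a closed form. It is set by a concordant and
a discordant contamination that produce the same data. Knowledge of the margins
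does not lower it. For Gaussian polychoric tables, under the parameter
restrictions above, the same bounds are approached as the categories are refined.
Smooth disparities with fixed thresholds miss them by a logarithmic factor.

Some questions remain. With unknown margins, our exactly minimax estimators for
the mixture and nonresponse models use $\varepsilon$. On coarse tables we have not
shown that one estimator is minimax at every level. Finally, only the path
correlation comes with a fast algorithm. The other estimators require global
optimization, and we have not studied their numerical performance.

\appendix
\numberwithin{equation}{section}
\section*{Appendix}

Appendices~\ref{app:free} and~\ref{app:fixed} bound the constants $L$ and $L^*$.
Appendix~\ref{app:disp} proves the lower bound for disparities. Constants may
change from line to line.

\section{Proof of Theorem~\ref{thm:free}: Bounds on $L$}\label{app:free}

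Fix admissible thresholds and take correlations $\pm\rho_0$. By the proof of
Theorem~\ref{thm:lower}, the latent laws are at distance $|\tau-\tau'|$. Grouping
cannot increase this distance, so $L\ge1$.

For the upper bounds, take $p,p'\in\mathcal P$ and put $t=\|p-p'\|/2$. Their
cumulative margins and quadrant correlations satisfy
\begin{equation}\label{eq:A1}
|u_i-u_i'|\le t,\qquad|v_j-v_j'|\le t,\qquad
|q(u_i,v_j;\tau)-q(u_i',v_j';\tau')|\le2t .
\end{equation}
Let $x=\Phi^{-1}(u)$ and $y=\Phi^{-1}(v)$. Then $q=1-2u-2v+4\Phi_2(x,y;\rho)$,
where $\Phi_2$ is the standard bivariate normal distribution function. Since
$\partial\Phi_2/\partial\rho$ is the bivariate normal density,
\begin{equation}\label{eq:A2}
\partial_\tau q=\exp\Bigl\{-\frac{x^2-2\rho xy+y^2}{2(1-\rho^2)}\Bigr\},\qquad
\partial_uq=4\Phi\Bigl(\frac{y-\rho x}{\sqrt{1-\rho^2}}\Bigr)-2,
\end{equation}
and symmetrically for $\partial_vq$.

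Choose $i,j$ with $|u_i-\frac12|\le h/2$ and $|v_j-\frac12|\le h/2$. Suppose first
that $t\le(1-h)/4$. Let $B$ be the square of half-width $h/2+t\le(1+h)/4<1/2$
centered at $(\frac12,\frac12)$. The mean value theorem and \eqref{eq:A1} give
\begin{equation}\label{eq:A3}
|\tau-\tau'|\,\min\partial_\tau q\le2t+t\max(|\partial_uq|+|\partial_vq|),
\end{equation}
with extrema over $B$ and $|\rho|\le\rho_0$. The minimum has a positive lower bound
depending only on $h$ and $\rho_0$, and the maximum is at most $4$. If instead
$t>(1-h)/4$, then $|\tau-\tau'|/(2t)\le4/(1-h)$. Thus $L$ is bounded in terms of
$h$ and $\rho_0$.

The bound for $h=1/2$ covers $1/8<h\le1/2$ after enlarging $C$. We may therefore
assume $h\le1/8$, and also $\tau>\tau'$. There are three cases.

\emph{Case $t\le h$.} On $B$ we have $|x|,|y|\le Ch$. By \eqref{eq:A2},
$1/\partial_\tau q\le1+Ch$ and $|\partial_uq|+|\partial_vq|\le Ch$. Then
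\eqref{eq:A3} gives $\tau-\tau'\le2t(1+Ch)$.

\emph{Case $t\ge1/8$.} Theorem~\ref{thm:path} and \eqref{eq:lip} give
$\tau-\tau'\le2t+4h\le2t(1+16h)$.

\emph{Case $h<t<1/8$.} Extend $u,u',v,v'$ by linear interpolation in the index to
increasing bijections from $[0,K]$ onto $[0,1]$. For $s\in[0,1]$, put
$a=u^{-1}(s)$ and $b=v^{-1}(s)$. As $s$ increases, $u'(a)+v'(b)$ runs continuously
from $0$ to $2$. Choose $s$ at which it equals $1$. The first two inequalities in
\eqref{eq:A1} survive interpolation, so $|s-\frac12|\le t$ and
$|u'(a)-\frac12|\le t$.

Consider a unit lattice square containing $(a,b)$. Its images under $(u,v)$ and
$(u',v')$ are rectangles in $[\frac14,\frac34]^2$ with sides at most $h$. On this
region the second derivatives of $q$ are bounded in terms of $\rho_0$. Bilinear
interpolation of $q$ on either rectangle therefore has error at most $Ch^2$. The
points $(s,s)$ and $(u'(a),1-u'(a))$ have the same interpolation weights in their
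respective rectangles. Average the last inequality in \eqref{eq:A1} over the four
corners with these weights, and apply \eqref{eq:saddle}:
\[
2t\ \ge\ q(s,s;\tau)-q\bigl(u'(a),1-u'(a);\tau'\bigr)-Ch^2\ \ge\ \tau-\tau'-Ch^2 .
\]
Since $h<t$, we again obtain $\tau-\tau'\le2t(1+Ch)$.\qed

\section{Proof of Theorem~\ref{thm:fixed}: Bound on $L^*$}\label{app:fixed}

Let $P,P'$ be the latent laws at $\psi,\psi'\in\Psi$, with densities $f,f'$ and
tables $p,p'$. Put $r=|\psi-\psi'|$. The map $\psi\mapsto f_\psi$ is continuously
differentiable into $L^1$. Both the map and its derivative are injective.
Compactness therefore gives
\begin{equation}\label{eq:B1}
\|P-P'\|\ge cr .
\end{equation}
The Gaussian formula gives, uniformly on $\Psi$,
\begin{equation}\label{eq:B2}
|\nabla_x\log(f'/f)|\le Cr(1+|x|),\qquad|f'-f|\le Cre^{-c|x|^2}.
\end{equation}

For any table $g$, define its lift $\Lambda g=\sum_Jg_J\,P(\cdot\mid J)$, where $J$
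runs over the latent cells. The lift is linear, preserves the norm, and sends $p$
to $P$. We claim that
\begin{equation}\label{eq:B3}
\|P'-\Lambda p'\|\le Cr\eta .
\end{equation}
On a cell $J\subset[-M,M]^2$, both densities vary by at most a constant factor,
because $\Delta M\le1$. The ratio $p'_J/p_J$ is an average of $f'/f$ over $J$.
Hence \eqref{eq:B2} gives
\[
\int_J\Bigl|f'-\frac{p'_J}{p_J}f\Bigr|
\le p_J\operatorname*{osc}_J\frac{f'}f
\le Cr\Delta\int_J(1+|x|)f' .
\]
These cells contribute at most $Cr\Delta$ in total. On any other cell, the left
side is at most $2\int_J|f'-f|$. By \eqref{eq:B2}, those cells contribute at most
$Cre^{-cM^2}$. This proves \eqref{eq:B3}.

Now fix $g$, and write $D=D(p,g)$ and $D'=D(p',g)$. We may assume
$\ell(D)+\ell(D')<|z-z'|$, so that $D,D'\le\ell^{-1}(2\bar z)<1$. For
$G=\Lambda g$,
\[
D(P,G)=D,\qquad D(P',G)\le D'+Cr\eta .
\]
By \eqref{eq:B1} and \eqref{eq:lambda}, $cr\le2D+2D'+Cr\eta$. For small $\eta$ this
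gives $r\le C(D+D')$. Applying Theorem~\ref{thm:wedge} to both $P$ and $P'$ yields
\[
|z-z'|\le\ell(D)+\ell\{D'+C\eta(D+D')\}.
\]
For small $\eta$, both arguments lie in a fixed compact subset of $[0,1)$, on which
$\ell$ is Lipschitz. Also $\ell(t)\ge t$ for $t\ge0$. Thus
$|z-z'|\le(1+C\eta)\{\ell(D)+\ell(D')\}$.\qed

\section{Proof of Theorem~\ref{thm:disparity}: Logarithmic Loss}\label{app:disp}

Let $f$ be the latent density at $\psi_0$. Define $U,V$ by \eqref{eq:UV} from the
standardized latent variables. Under $f$ they are independent and standard normal.
Write $\omega=1+U^2+V^2$ and $\kappa=\log(1/\varepsilon)$. Choose $t$ so that
$E=\{|U|>t\}$ has probability $\varepsilon\kappa$. Then $t^2\sim2\kappa$. Let $H$ be
the law $f$ conditioned on $E$. The contaminated latent density is
\[
g=(1+\delta_0)f,\qquad\delta_0=\kappa^{-1}\mathbf 1_E-\varepsilon,\qquad
\int\delta_0^2f\le\varepsilon/\kappa .
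\]

\emph{Reduction to the ungrouped criterion.}
Put $J(\psi)=\int f_\psi\,\varphi(g/f_\psi-1)$, and let $J_K$ be the criterion for
the table with $K$ categories. Each $J_K$ is continuous. Jensen's inequality shows
that $J_K$ increases under refinement and is at most $J$. Martingale convergence
and Fatou's lemma then give $J_K\uparrow J$. Suppose that minimizers $\hat\psi_K$
converge to $\hat\psi$ along a subsequence. For each fixed $K_0$,
\[
J_{K_0}(\hat\psi)=\lim J_{K_0}(\hat\psi_K)\le\liminf J_K(\hat\psi_K)\le\inf_\Psi J .
\]
So $\hat\psi$ minimizes $J$. Since $\Psi$ is compact, it suffices to prove the bound
uniformly over the minimizers of $J$.

\emph{Localization.}
Let $\hat\psi$ be such a minimizer, with density $\hat f$. By
Assumption~\ref{as:disp},
\[
\int\bigl(\sqrt g-\sqrt{\hat f}\,\bigr)^2\le kJ(\hat\psi)\le kJ(\psi_0)
\le k^2\varepsilon/\kappa .
\]
The same bound holds with $f$ in place of $\hat f$. By Cauchy--Schwarz and
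\eqref{eq:B1}, $r=|\hat\psi-\psi_0|=O(\sqrt\varepsilon)$. In particular,
$\hat\psi$ is interior for small $\varepsilon$.

\emph{The estimating equation.}
Near $\psi_0$ we may differentiate $J$ under the integral, because $g\le2f$ and
$|A(\delta)|\le|\delta|+k\delta^2$. The Gaussian scores at $\hat\psi$ span the
quadratic polynomials with mean zero under $\hat f$. For $\zeta=(U^2-V^2)/2$,
stationarity therefore gives
\[
\int A(g/\hat f-1)\,(\zeta-\E_{\hat f}\zeta)\,\hat f=0 .
\]
Since $|A(\delta)-\delta|\le k\delta^2$, it follows that
\begin{equation}\label{eq:C1}
|\E_g\zeta-\E_{\hat f}\zeta|
\le C\int\frac{\delta_0^2f^2}{\hat f}\,\omega
+C\int\frac{(f-\hat f)^2}{\hat f}\,\omega .
\end{equation}
We have $|\log(f/\hat f)|\le Cr\omega$. The second integral is thus at most
$Cr^2\int\omega^3e^{Cr\omega}f=O(\varepsilon)$. Because $rt^2\to0$, the Gaussian
tail estimate gives
\[
\int_E\omega e^{Cr\omega}f=O\{t^2\Pr(E)\}=O(\varepsilon\kappa^2).
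\]
As $\delta_0^2\le2\kappa^{-2}\mathbf 1_E+2\varepsilon^2$, the first integral in
\eqref{eq:C1} is also $O(\varepsilon)$.

\emph{The two expectations.}
On one side,
\[
\E_g\zeta=\frac\varepsilon2\{\E(U^2\mid E)-1\}
=\varepsilon\{t^2/2+O(1)\}\sim\varepsilon\kappa .
\]
On the other side, with $\rho$ the true correlation,
\[
\zeta=\frac{W_1W_2-\rho(W_1^2+W_2^2)/2}{1-\rho^2}.
\]
Hence the smooth map $\psi\mapsto\E_{f_\psi}\zeta$ vanishes at $\psi_0$. Its
derivative there is $1$ in $z$ and $0$ in the four marginal parameters. So
$\E_{\hat f}\zeta=\hat z-z_0+O(r^2)$. Substituting in \eqref{eq:C1} gives
$\hat z-z_0=\{1+o(1)\}\,\varepsilon\log(1/\varepsilon)$.\qed

\end{document}
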